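# A Necessary and Sufficient Graph Condition for Computing a Common Fixed Point of Paracontractions in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ agents repeatedly averages its neighbors' states and applies a private paracontraction. Fullmer, Wang and Morse proved that in $\mathbb R^n$, with a $p$-norm and strongly connected neighbor graphs, all states converge to a common fixed point. Here the same iteration is analyzed in $\ell_p$, $1<p<\infty$. The families of maps considered include all those admitted by the original theorem, all consistent families of affine paracontractions, and many nonlinear families in $\ell_p$. Weak convergence for every such family is shown to be equivalent to a combinatorial reciprocity condition on the neighbor graphs. This condition permits unbounded times between communications. When these times are bounded, no assumption on the geometry of the fixed point sets is needed, and the algorithm for linear equations in Hilbert space converges in norm.

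## 1. Introduction

The subject of this paper is the distributed solution of fixed point equations whose unknown may have infinitely many components. There are $m>1$ agents, with labels in $\mathbf m=\{1,\dots,m\}$. Agent $i$ holds a private map $M_i:X\to X$ and a state $x_i(t)\in X$. At time $t$ it can read the states of its *neighbors*, whose labels form a set $\mathcal N_i(t)$ containing $i$. The *neighbor graph* $\mathbb N(t)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(t)$. The agents seek a point fixed by all of the maps.

Throughout, $1<p<\infty$, and $X$ is either $\mathbb R^n$ or the real sequence space $\ell_p$, with the $p$-norm $\|\cdot\|$. Every separable real Hilbert space is thus included. Weak convergence is written $\rightharpoonup$.

A continuous map $M$ is a *paracontraction* if $\|M(x)-y\|<\|x-y\|$ whenever $M(y)=y$ and $M(x)\ne x$. Its fixed point set is closed. It is also convex, since a nonfixed point between two fixed points would violate the triangle inequality.

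Fullmer, Wang and Morse (2016) solved the problem for paracontractions on $\mathbb R^n$ when every neighbor graph is strongly connected. In their motivating example, which comes from Mou et al. (2015), agent $i$ projects onto the solution set of an equation $A_ix=b_i$. That example is just as meaningful when the $A_i$ are operators on a function space. Their proof, however, rests on a theorem of Elsner et al. (1992) which needs closed bounded sets to be compact.

In infinite dimensions continuity must be supplemented, as an example in Section 4 shows. We call a paracontraction $M$ *regular* if, for each fixed point $y$,
$$
z_k\rightharpoonup u,\quad \|z_k-y\|-\|M(z_k)-y\|\to0
\qquad\Longrightarrow\qquad M(z_k)\rightharpoonup u=M(u).
$$
This combines condition (W) of Amemiya and Ando (1965) with a demiclosedness requirement. The following maps are regular paracontractions whenever they have a fixed point.

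1. Every paracontraction on $\mathbb R^n$, by continuity.
2. Every averaged map $(1-\alpha)I+\alpha Q$, with $Q$ nonexpansive and $0<\alpha<1$. Uniform convexity gives $z_k-Q(z_k)\to0$, and the demiclosedness principle of Browder (1968) then gives $Q(u)=u$. For $p=2$ this covers projections onto closed convex sets and proximal maps.
3. Every affine paracontraction. Take $y=0$ and $z_k=u+h_k$. Since $h_k$ and $Mh_k$ are weakly null,
$$\|z_k\|^p-\|Mz_k\|^p=(\|u\|^p-\|Mu\|^p)+(\|h_k\|^p-\|Mh_k\|^p)+o(1).$$
Both bracketed terms are nonnegative, so $Mu=u$.

In $\mathbb R^n$ the connectivity assumption has been weakened several times. Fullmer and Morse (2018) allow *repeatedly jointly strongly connected* sequences, meaning that for some $\nu$ the union of any $\nu$ consecutive graphs is strongly connected. Fullmer, Liu and Morse (2019) give necessary conditions and sufficient conditions. Proskurnikov et al. (2020) obtain convergence under a reciprocity assumption.

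In infinite dimensions the closest result is that of Li and Feng (2019). They prove weak convergence for averaged maps on Hilbert space over repeatedly jointly strongly connected graphs. They also obtain norm convergence under additional error bounds and a step size restriction.

For a single processor, on the other hand, no bound on waiting times is needed in the following classical result.

**Theorem 1** (Amemiya and Ando, 1965). *Let $M_1,\dots,M_m$ be orthogonal projections onto closed subspaces of a Hilbert space. If each label occurs infinitely often in a sequence $\sigma(t)$, then the iterates $x(t+1)=M_{\sigma(t)}x(t)$ converge weakly to a common fixed point.*

Dye and Reich (1992) extended this to nonlinear maps whose fixed point sets share a weak internal point. Dye et al. (1996) studied such products under compactness assumptions.

These theorems do not apply directly to a network, because time-varying averaging need not be nonexpansive in any one Hilbert norm. We prove a network counterpart of Theorem 1 and determine exactly the graph sequences for which it holds.

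## 2. The Problem

The algorithm is that of Fullmer, Wang and Morse (2016), unchanged:
$$
x_i(t+1)=M_i\Big(\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)\Big),\qquad i\in\mathbf m,\ t\ge0. \tag{1}
$$
The problem is to identify the graph sequences for which all states converge to one common fixed point.

Call a sequence of neighbor graphs *reciprocally connected* if there is a positive integer $q$ such that every nonempty proper subset $A\subset\mathbf m$ has the following two properties.

- **(R1)** There are infinitely many times at which an arc leaves $A$.
- **(R2)** Any time interval during which no arc leaves $A$ contains fewer than $q$ times at which an arc enters $A$.

Repeatedly jointly strongly connected sequences qualify. So does every sequence of undirected graphs whose infinitely recurring edges form a connected graph, however rarely those edges appear. Condition (R2) is a combinatorial counterpart of the approximate reciprocity of Parasnis et al. (2022).

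For a convex set $F$ and $y\in F$, put
$$L(F,y)=\{l:\ y+\varepsilon l\in F\text{ and }y-\varepsilon l\in F\text{ for some }\varepsilon>0\}.$$
This is a linear subspace of $\operatorname{span}(F-y)$, with no closures taken. We call its codimension the *defect* of $y$ in $F$.

Points of defect zero are the weak internal points of Dye and Reich. The defect is zero if $F$ is affine, is symmetric about $y$, or has $y$ in its interior. It is finite if $F$ is the intersection of an affine subspace with finitely many half-spaces.

Let $F_i$ be the fixed point set of $M_i$. Call the family $M_1,\dots,M_m$ *tame* if it has a common fixed point $y$ such that, for each $i$, at least one of the following holds:

- the closed bounded subsets of $F_i$ are compact;
- $y$ has defect zero in $F_i$;
- $p=2$ and $y$ has finite defect in $F_i$.

Our main result is the following.

**Theorem 2.** *If the sequence of neighbor graphs is reciprocally connected, then for every tame family of regular paracontractions and all initial states, the states $x_i(t)$ of (1) converge weakly to the same common fixed point.*

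*When $X=\ell_p$, no other sequence of neighbor graphs has this property, even if only nonexpansive maps are admitted.*

In $\mathbb R^n$, regularity and tameness are automatic once a common fixed point exists, and weak convergence is ordinary convergence. Theorem 2 therefore contains the main theorems of Fullmer, Wang and Morse (2016) and of Fullmer and Morse (2018). Its new content lies in infinite dimensions.

There, weak convergence cannot be replaced by norm convergence for general regular paracontractions. Norm convergence already fails for two convex projections on the complete graph (Bauschke et al., 2004). The next theorem gives cases in which tameness is unnecessary or convergence is in norm.

**Theorem 3.** *Let $M_1,\dots,M_m$ be regular paracontractions with a common fixed point. The states of (1) converge to the same common fixed point*

1. *weakly, if the graphs are repeatedly jointly strongly connected;*
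2. *in norm, if the graphs are reciprocally connected and some $M_i$ is compact, that is, maps bounded sets to relatively compact sets;*
3. *in norm, if the graphs are repeatedly jointly strongly connected, $p=2$, each $M_i$ is the projection onto $F_i$, and some common fixed point has defect zero in every $F_i$.*

Assertion 3 covers every consistent system $A_ix=b_i$ with bounded operators $A_i$. No closed range condition or error bound is required.

## 3. Analysis

We work with the more general iteration
$$
x_i(t+1)=M_i(z_i(t)),\qquad z_i(t)=\sum_{j\in\mathbf m}s_{ij}(t)x_j(t), \tag{2}
$$
where the $S(t)=[s_{ij}(t)]$ are stochastic matrices. For (1), $s_{ij}(t)\ge1/m$ if $j\in\mathcal N_i(t)$, and $s_{ij}(t)=0$ otherwise.

Translate so that the common fixed point named in the relevant hypothesis is $0$. All states and averages then lie in the ball of radius $R=\max_i\|x_i(0)\|$.

Write $x[k]$ for the $k$th coordinate of $x$. Let $V(x)=\|x\|^p/p$. Its gradient $J(x)$ has coordinates $\operatorname{sgn}(x[k])|x[k]|^{p-1}$. Put
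$$D(x,z)=V(x)-V(z)-\langle J(z),x-z\rangle .$$
We use the following standard facts; see Xu (1991) for the inequalities.

- On bounded sets, weak convergence is coordinatewise convergence. Hence $J$ preserves weak convergence of sequences.
- $J$ is uniformly norm continuous on bounded sets.
- On bounded sets, $D(x,z)$ is bounded below by a positive constant when $\|x-z\|$ is. In particular, $\langle J(v)-J(u),v-u\rangle>0$ for $u\ne v$.

Let $\Phi(t,\tau)=[\phi_{ij}(t,\tau)]=S(t-1)\cdots S(\tau)$, with $\Phi(\tau,\tau)=I$. By a diagonal argument there are times $t_k\to\infty$ such that
$$
\pi(\tau)'=\lim_k\tfrac1m\mathbf 1'\Phi(t_k,\tau) \tag{3}
$$
exists for every $\tau$, where prime denotes transpose. These probability vectors satisfy $\pi(t)'=\pi(t+1)'S(t)$. Such absolute probability sequences go back to Kolmogorov. For their use in consensus, and for the associated Markov chains, see Touri and Nedić (2014) and Bolouki and Malhamé (2016).

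The consistent distributions
$$\mathbf P\big(\sigma(0)=i_0,\dots,\sigma(t)=i_t\big)=\pi_{i_t}(t)\prod_{k<t}s_{i_{k+1}i_k}(k)$$
define a random sequence of labels $\sigma(t)$. Let $\mathcal G_t$ be the sigma-field generated by $\sigma(t),\sigma(t+1),\dots$. Then $\mathbf P(\sigma(t)=j\mid\mathcal G_{t+1})=s_{\sigma(t+1)j}(t)$.

Sample the deterministic trajectory along these labels:
$$\xi(t)=x_{\sigma(t)}(t),\qquad \zeta(t)=z_{\sigma(t+1)}(t).$$
Iteration (2) becomes
$$
\zeta(t)=\mathbf E[\xi(t)\mid\mathcal G_{t+1}],\qquad \xi(t+1)=M_{\sigma(t+1)}(\zeta(t)). \tag{4}
$$
Define $d_i(t)=V(z_i(t))-V(x_i(t+1))\ge0$ and
$$
\begin{aligned}
a(t)&=\mathbf E[V(\xi(t))\mid\mathcal G_{t+1}]-V(\xi(t+1))\\
&=\mathbf E[D(\xi(t),\zeta(t))\mid\mathcal G_{t+1}]+d_{\sigma(t+1)}(t)\ \ge0 .
\end{aligned}\tag{5}
$$
The expectations telescope, so
$$
\sum_t\mathbf E\,a(t)<\infty. \tag{6}
$$

The convergence statements will be deduced from the next theorem, which assumes nothing about connectivity.

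**Theorem 4.** *Let the $S(t)$ be arbitrary stochastic matrices and let the $M_i$ be regular paracontractions with a common fixed point. With probability one, the following hold.*

1. *$\xi(t+1)-\xi(t)\rightharpoonup0$. Moreover, if $t_k\to\infty$, $\sigma(t_k)=i$ and $\xi(t_k)\rightharpoonup u$, then $u\in F_i$.*
2. *$\xi(t)$ converges weakly if the family is tame, or if all weak cluster points of $\xi(t)$ are common fixed points.*
3. *$\xi(t)$ converges in norm if the label of a compact map occurs infinitely often.*

When all rows of each $S(t)$ equal the same coordinate vector, the labels are deterministic and Theorem 1 is recovered. The proof of Theorem 4 comes at the end of this section. Two lemmas connect it with (1).

**Lemma 1.** *Suppose the graphs in (1) are reciprocally connected, and let $\eta=m^{-q(m-1)}$. Then $\phi_{ij}(t,\tau)\to\pi_j(\tau)\ge\eta$ as $t\to\infty$, for all $i,j,\tau$.*

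**Proof of Lemma 1.** Let $w(t)$ be column $j$ of $\Phi(t,\tau)$. Suppose $w_i(s)\ge\theta$ for all $i$ in a nonempty proper subset $A$. Let $s'\ge s$ be the first time at which an arc leaves $A$.

The minimum of $w$ over $A$ can decrease only at a time when an arc enters $A$. Because of the self-arcs, it then shrinks by at most a factor $m$. By (R2), it is at least $\theta m^{-(q-1)}$ at time $s'$. Hence $w_i(s'+1)\ge\theta m^{-q}$ on a set strictly larger than $A$.

Starting from $A=\{j\}$ and $\theta=1$, we find that all entries of $\Phi(t,\tau)$ are at least $\eta$ for large $t$. A stochastic matrix with this property multiplies the spread between a vector's largest and smallest entries by at most $1-\eta$. Since $\tau$ was arbitrary, the spread of each column tends to zero. The claim follows from $\pi(\tau)'=\pi(t)'\Phi(t,\tau)$. ∎

**Lemma 2.** *Suppose the graphs in (1) are reciprocally connected. Then almost surely every label occurs infinitely often. If $\xi(t)$ almost surely converges weakly, or almost surely converges in norm, then all $x_i(t)$ converge in the same sense to one common fixed point.*

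**Proof of Lemma 2.** For an event $\mathcal A$ determined by $\sigma(0),\dots,\sigma(\tau)$, Lemma 1 gives
$$\mathbf P(\mathcal A\mid\mathcal G_t)=\sum_j\phi_{\sigma(t)j}(t,\tau)\,\mathbf P(\mathcal A\mid\sigma(\tau)=j)\longrightarrow\mathbf P(\mathcal A).$$
Thus an event in $\bigcap_t\mathcal G_t$ is independent of every such $\mathcal A$, and hence of itself. It has probability zero or one. Label $i$ occurs infinitely often with probability at least $\eta$, and therefore with probability one.

For the same reason, the limit of $\xi(t)$ is almost surely a constant $y^*$. Assertion 1 of Theorem 4 puts $y^*$ in every $F_i$. Finally, bounded convergence gives
$$\eta\,|x_i(t)[k]-y^*[k]|\le\mathbf E\,|\xi(t)[k]-y^*[k]|\to0$$
for all $i$ and $k$. In the case of norm convergence, the same estimate applies with norms. ∎

**Proof of Theorem 2.** Sufficiency follows from Assertion 2 of Theorem 4 and Lemma 2. For necessity, let $e_1,e_2,\dots$ be the coordinate vectors of $\ell_p$, and start every agent at $e_1$.

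Suppose (R1) fails, so that after some time no arc leaves a set $A$. Let $M_i(x)=x/2$ for $i\in A$ and $M_i(x)=x$ otherwise. This family is regular, tame and nonexpansive, and its only common fixed point is $0$. All states are positive multiples of $e_1$. The smallest multiple outside $A$ is eventually nondecreasing, so convergence to $0$ fails.

Suppose instead that (R2) fails for every $q$. Then for some fixed $A$ there are arbitrarily late intervals with no leaving arc and arbitrarily many entering times. On such an interval,
$$\sum_{i\in A}\pi_i(t+1)-\sum_{i\in A}\pi_i(t)=\sum_{i\in A,\ j\notin A}\pi_i(t+1)s_{ij}(t).$$
The left side sums to at most one over the interval. At each entering time the right side is at least $\min_i\pi_i(t+1)/m$. Consequently $\liminf_t\pi_j(t)=0$ for some $j$.

The quantity $\max_i\phi_{ij}(t,\tau)$ is nonincreasing in $t$, and by (3) its limit is at most $m\pi_j(\tau)$. We can therefore choose $1\le\tau_1<\tau_2<\cdots$ so that
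$$
\max_i\phi_{ij}(t,\tau_k)\le2^{-k-1}\qquad\text{for }t\ge\tau_{k+1}. \tag{7}
$$
Let $K=\{\tau_1,\tau_2,\dots\}$, and let $Q$ be the coordinate projection onto $K$. Choose $\rho_k\in(0,1)$ with $\rho=\prod_k\rho_k>0$. Define
$$
Tx=\sum_k\rho_kx[k]e_{k+1},\qquad M_j(x)=T(x-Qx)+\tfrac12\|Qx\|e_1,
$$
and let $M_i=T$ for $i\ne j$. The two terms of $M_j$ have disjoint supports. Hence $M_j$, like $T$, is nonexpansive, and
$$\|x\|^p-\|M_j(x)\|^p=\sum_{k\notin K}(1-\rho_k^p)|x[k]|^p+(1-2^{-p})\|Qx\|^p .$$
Thus $M_j$ is a paracontraction with fixed point set $\{0\}$. If this difference tends to zero along a bounded sequence $z_k$, then $z_k\rightharpoonup0$ and $Qz_k\to0$, so $M_j(z_k)\rightharpoonup0$. This proves regularity. The same reasoning applies to $T$, and the family is tame.

Write $x_i(t)[t+1]=\rho_1\cdots\rho_t\,\beta_i(t)$. Then $\beta(0)=\mathbf 1$, and $\beta(t+1)=S(t)\beta(t)$ except that entry $j$ is reset to zero when $t+1\in K$. Each reset removes at most one. By (7), entry $j$ just before the $k$th reset is at least
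$$1-\sum_{l<k}\phi_{jj}(\tau_k,\tau_l)\ge\tfrac12 .$$
Therefore $z_j(\tau_k-1)[\tau_k]\ge\rho/2$, and $x_j(\tau_k)[1]\ge\rho/4$ for every $k$. So $x_j(t)$ does not converge weakly to the only common fixed point. ∎

**Proof of Theorem 3.** Assertion 2 follows from Lemma 2 and Assertion 3 of Theorem 4.

For the other assertions, let the union of any $\nu$ consecutive graphs be strongly connected. Given a seminorm $|\cdot|_*$, let $w(t)$ be the maximum of $|x_i(t+1)-x_j(t)|_*$ over the arcs $(j,i)$ of $\mathbb N(t)$. For each such arc, $\mathbf P(\sigma(t)=j,\sigma(t+1)=i)\ge\eta/m$. Hence
$$w(t)^2\le(m/\eta)\,\mathbf E|\xi(t+1)-\xi(t)|_*^2 .$$
If $(j,i)$ is an arc at some time in $[t,t+\nu-1]$, the self-arcs give $|x_i(t)-x_j(t)|_*\le2\sum_{k=t}^{t+\nu-1}w(k)$. Connectivity now yields a constant $C$ with
$$
\max_{i,j}|x_i(t)-x_j(t)|_*^2\le C\sum_{k=t}^{t+\nu-1}\mathbf E|\xi(k+1)-\xi(k)|_*^2 . \tag{8}
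$$

Take $|\cdot|_*$ to be the absolute value of a coordinate. Assertion 1 of Theorem 4 then gives $x_i(t)-x_j(t)\rightharpoonup0$. Also $\eta d_i(t)\le\mathbf E\,a(t)\to0$, so by regularity every weak cluster point of $x_i(t)$ lies in $F_i$. All weak cluster points of $\xi(t)$ are therefore common fixed points. Theorem 4 and Lemma 2 give Assertion 1.

For Assertion 3, we first show that there is $\kappa\in(0,1]$ such that $-\kappa c\in F_i$ whenever $c\in F_i$ and $\|c\|\le R$. Otherwise, for some $i$, there are such points $c_k$ with $-4^{-k}c_k\notin F_i$. Put $c=\sum_{k\ge1}2^{-k}c_k\in F_i$, and choose $\varepsilon\in(0,1]$ with $-\varepsilon c\in F_i$. Since $\varepsilon(c-2^{-k}c_k)\in F_i$, the midpoint $-\varepsilon2^{-k-1}c_k$ also lies in $F_i$. This is a contradiction for large $k$.

Let $\Delta_i(t)=x_i(t+1)-z_i(t)$. For $c\in F_i$, expanding $\|x_i(t+1)-c\|^2\le\|z_i(t)-c\|^2$ gives $\langle\Delta_i(t),c\rangle\ge-d_i(t)$. Applying this also to $-\kappa c$, we obtain
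$$
|\langle\Delta_i(t),c\rangle|\le d_i(t)/\kappa\qquad(c\in F_i,\ \|c\|\le R). \tag{9}
$$
Projections satisfy $\|\Delta_i(t)\|^2\le2d_i(t)$, so $\mathbf E\|\xi(t+1)-\xi(t)\|^2\le4\,\mathbf E\,a(t)$. By (6) and (8), the sequence $b(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$ is square summable.

Set $\bar x(t)=\mathbf E\,\xi(t)$. Its norm converges, because $\mathbf E\|\xi(t)\|^2$ is nonincreasing and $b(t)\to0$. Its increments are $\sum_i\pi_i(t+1)\Delta_i(t)$.

We now use a device of Sakai (1995). Given $1\le s<t$, choose $\tau\in[s,t]$ minimizing $b$. Since $x_i(\tau)\in F_i$, inequality (9) gives
$$|\langle\Delta_i(k),\bar x(\tau)\rangle|\le d_i(k)/\kappa+\|\Delta_i(k)\|\,b(k),\qquad s\le k<t.$$
The right side is summable in $k$. Thus, for both $r=s$ and $r=t$,
$$\|\bar x(r)-\bar x(\tau)\|^2=\|\bar x(r)\|^2-\|\bar x(\tau)\|^2-2\langle\bar x(r)-\bar x(\tau),\bar x(\tau)\rangle$$
tends to zero as $s\to\infty$, uniformly in $t$. So $\bar x(t)$ is Cauchy and all $x_i(t)$ converge in norm. Assertion 1 identifies the limit. ∎

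It remains to prove Theorem 4. From here on the $S(t)$ are arbitrary stochastic matrices.

**Lemma 3.** *Almost surely, $\|\xi(t)\|$ converges and Assertion 1 of Theorem 4 holds.*

**Proof of Lemma 3.** By (5), $V(\xi(t))$ is a bounded reverse submartingale, so it converges almost surely. By (5) and (6), almost surely $D(\xi(t),\zeta(t))\to0$ and $d_{\sigma(t+1)}(t)\to0$. Hence
$$\|\xi(t)-\zeta(t)\|\to0,\qquad\|\zeta(t)\|-\|\xi(t+1)\|\to0 .$$
Any sequence of times tending to infinity has a subsequence on which $\sigma(t+1)$ is a constant $i$ and $\zeta(t)$ has a weak limit $u$. Along it, $\xi(t)\rightharpoonup u$, and regularity gives $\xi(t+1)\rightharpoonup u\in F_i$. Both parts of Assertion 1 follow. ∎

For $A\subseteq\mathbf m$ put $F_A=\bigcap_{i\in A}F_i$. On a given sample path, call $(u,v)$ an *$A$-link* if there are times $s_k\le t_k$ with $s_k\to\infty$ such that
$$\xi(s_k)\rightharpoonup u,\qquad\xi(t_k)\rightharpoonup v,\qquad\sigma(\tau)\in A\ \text{ for }s_k<\tau\le t_k .$$
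An $\emptyset$-link has $u=v$.

Inequalities between cluster points of this kind were used for sequential projections by Borodin and Kopecká (2022). The next lemma is the central step of the paper. It shows that such an inequality survives any number of intervening averaging operations.

**Lemma 4.** *Almost surely, for every $A$ and every $A$-link $(u,v)$,*
$$
\langle J(v)-J(u),c\rangle\ge0\qquad\text{for all }c\in F_A. \tag{10}
$$

**Proof of Lemma 4.** Fix a nonempty $A$, a point $c\in F_A$, and numbers $\lambda<\mu$. Define
$$g(x)=\langle J(x),c\rangle,\qquad f(x)=\min_{0\le\theta\le1}\{V(x-\theta c)+\lambda\theta\},\qquad h=V-f\ge0 .$$
The function $f$ is convex, being a partial minimum of a jointly convex function. For $i\in A$, the points $\theta c$ lie in $F_i$, so $f(M_i(x))\le f(x)$. By (4), (5) and Jensen's inequality,
$$
\mathbf E[h(\xi(t))\mid\mathcal G_{t+1}]\le h(\xi(t+1))+a(t)\quad\text{on }\{\sigma(t+1)\in A\}. \tag{11}
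$$

If $g(x)\le\lambda$, then $V(x-\theta c)+\lambda\theta\ge V(x)+\theta(\lambda-g(x))\ge V(x)$, so $h(x)=0$.

Suppose instead that $g(x)\ge\mu$ and $\|x\|\le R$. Uniform continuity of $J$ gives $\theta_0\in(0,1]$, independent of $x$, such that $g(x-\theta c)\ge(\lambda+\mu)/2$ for $0\le\theta\le\theta_0$. Integration in $\theta$ gives
$$h(x)\ge\delta:=\theta_0(\mu-\lambda)/2>0.$$

Call $[s,t]$ a *crossing* if $g(\xi(s))\ge\mu$, $g(\xi(t))\le\lambda$, and all labels in $(s,t]$ belong to $A$. We bound the probability of a crossing inside a fixed interval $[t_0,t_1]$.

Let $H(s)$ be the indicator of the event that, for some $t\in[s,t_1]$, we have $g(\xi(t))\le\lambda$ and all labels in $(s,t]$ belong to $A$. It is $\mathcal G_s$-measurable. Put $Y(s)=H(s)h(\xi(s))$, so that $Y(t_1)=0$.

If $Y(s)>0$, the witnessing time $t$ must exceed $s$. In that case $H(s+1)=1$ and $\sigma(s+1)\in A$. Thus
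$$Y(s)\le H(s+1)\,1_{\{\sigma(s+1)\in A\}}\,h(\xi(s)),$$
and (11) gives
$$\mathbf E[Y(s)\mid\mathcal G_{s+1}]\le Y(s+1)+a(s),\qquad s<t_1 .$$

Let $\hat s$ be the largest $s\in[t_0,t_1]$ with $Y(s)\ge\delta$, or $t_0$ if there is none. Since $\{\hat s\le s\}\in\mathcal G_{s+1}$ for $s\ge t_0$,
$$\mathbf E\,Y(\hat s)=\sum_{s=t_0}^{t_1-1}\mathbf E\big[(Y(s)-Y(s+1))1_{\{\hat s\le s\}}\big]\le\sum_{s\ge t_0}\mathbf E\,a(s).$$
A crossing inside $[t_0,t_1]$ forces $Y(\hat s)\ge\delta$. Its probability is therefore at most $\delta^{-1}\sum_{s\ge t_0}\mathbf E\,a(s)$. Let $t_1\to\infty$ and then $t_0\to\infty$. By (6), almost surely no crossing starts after some finite time.

This holds simultaneously for all $A$, all rational $\lambda<\mu$, and all $c$ in a countable dense subset of each $F_A$. If (10) failed, it would fail for one of these points $c$. Weak sequential continuity of $J$ would then produce arbitrarily late crossings. ∎

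Fix a sample path on which the conclusions of Lemmas 3 and 4 hold. Let $W$ be its set of weak cluster points, which is nonempty, bounded and closed. The induction in the next proof follows the pattern of Amemiya and Ando (1965).

**Lemma 5.** *If the family is tame, then $W$ is norm compact.*

**Proof of Lemma 5.** Let $B$ consist of the labels $i$ for which $F_i$ has a noncompact closed bounded subset. Put $U_i=\operatorname{span}F_i$ and $L_i=L(F_i,0)$.

We claim that for each $A\subseteq B$ there is a finite-dimensional subspace $E_A$ containing $v-u$ for every $A$-link $(u,v)$. When $p\ne2$, we claim that $E_A=\{0\}$ will do.

The claim is clear for $A=\emptyset$. Suppose it holds for all proper subsets of $A$, and let $E$ be the sum of their subspaces. Consider an $A$-link with defining intervals $(s_k,t_k]$. If some label of $A$ is absent from infinitely many of these intervals, then $v-u\in E$. We may therefore assume that every label of $A$ occurs in every interval.

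Fix $i\in A$ and let $\tau_k$ be its first occurrence in $(s_k,t_k]$. By Lemma 3, along a subsequence $\xi(\tau_k-1)$ and $\xi(\tau_k)$ have a common weak limit $u_i\in F_i$. The pair $(u,u_i)$ is an $(A\setminus\{i\})$-link. Likewise, the last occurrence gives an $(A\setminus\{i\})$-link $(v_i,v)$ with $v_i\in F_i$. Hence
$$v-u\in U:=\bigcap_{i\in A}(U_i+E).$$
If $l\in L:=\bigcap_{i\in A}L_i$, then $\pm\varepsilon l\in F_A$ for small $\varepsilon>0$. By (10),
$$
\langle J(v)-J(u),l\rangle=0,\qquad l\in L. \tag{12}
$$

If $p\ne2$, then $E=\{0\}$ and $L_i=U_i$ for $i\in A$. Taking $l=v-u$ in (12) gives $v=u$.

If $p=2$, then (12) says that $v-u\in U\cap L^\perp$. This space embeds in $U/L$, which in turn embeds in the finite-dimensional space $\prod_{i\in A}(U_i+E)/L_i$. So $E_A=E+(U\cap L^\perp)$ completes the induction.

If the labels eventually stay in $B$, any two points of $W$ form a $B$-link. Then $W$ is a bounded subset of a translate of $E_B$.

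Otherwise, let $\xi(t_k)\rightharpoonup v$, and let $s_k\le t_k$ be the last time with a label outside $B$. Then $s_k\to\infty$, and a subsequence gives a $B$-link $(u,v)$ with $u$ in the compact set
$$\Gamma=\bigcup_{i\notin B}\{x\in F_i:\|x\|\le R\}.$$
Thus $W$ is a bounded subset of $\Gamma+E_B$. In both cases the closed set $W$ is compact. ∎

**Proof of Theorem 4.** Assertion 1 is part of Lemma 3.

We next show that $\xi(t)$ converges weakly whenever $W$ has an element $u$ of largest norm. Let $A=\{i:u\in F_i\}$. For an $A$-link $(u,v)$, inequality (10) with $c=u$ gives $\langle J(v),u\rangle\ge pV(u)$. Hence
$$D(u,v)=V(u)+(p-1)V(v)-\langle J(v),u\rangle\le(p-1)\big(V(v)-V(u)\big)\le0,$$
so $v=u$.

Choose $s_k\to\infty$ with $\xi(s_k)\rightharpoonup u$. Suppose labels outside $A$ occur infinitely often. As in Elsner et al. (1992), consider the first such occurrence after $s_k$, say at time $t_k+1$. Along a subsequence its label is a constant $j\notin A$ and $\xi(t_k)\rightharpoonup v$. Then $(u,v)$ is an $A$-link, so $v=u$. Lemma 3 now gives $u\in F_j$, a contradiction.

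The labels therefore eventually stay in $A$. It follows that $(u,v)$ is an $A$-link for every $v\in W$, and so $W=\{u\}$.

For a tame family, Lemma 5 supplies an element of largest norm. Suppose instead that $W\subseteq F_{\mathbf m}$, and let $u,v\in W$. Both $(u,v)$ and $(v,u)$ are $\mathbf m$-links, so $J(v)-J(u)$ vanishes on $F_{\mathbf m}$. Evaluating it at $u$ and $v$ gives $u=v$. This proves Assertion 2.

Finally, if the label of a compact map occurs infinitely often, a subsequence of $\xi(t)$ converges in norm to some $u$. By Lemma 3, $\|u\|=\lim_t\|\xi(t)\|$, so $u$ has largest norm in $W$. Hence $\xi(t)\rightharpoonup u$. It follows that $D(\xi(t),u)\to0$, which proves Assertion 3. ∎

## 4. Concluding Remarks

The sufficiency part of Theorem 2 and Assertion 2 of Theorem 3 use the weights only through the conclusion of Lemma 1. They therefore hold for any stochastic matrices such that $\Phi(t,\tau)\to\mathbf 1\pi(\tau)'$ with $\inf_{i,\tau}\pi_i(\tau)>0$. Neither self-arcs nor a lower bound on the nonzero weights is needed.

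Regularity cannot simply be omitted. With $T$ as in the proof of Theorem 2, define a map on $\mathbb R\oplus_p\ell_p\cong\ell_p$ by
$$M(\alpha,x)=\big((1-\theta(x))\alpha,\ Tx\big),\qquad\theta(x)=\min\Big\{1,\ \inf_{k\ge0}\|x-T^ke_1\|\Big\}.$$
This is a paracontraction whose only fixed point is $0$. If all agents use it and start at $(1,e_1)$, their states converge weakly to $(1,0)$ on every network.

The necessity statement concerns the whole class of tame regular families in $\ell_p$. Smaller classes, including finite-dimensional ones, may converge on more networks. No claim is made for arbitrary convex fixed point sets when waiting times are unbounded and no map is compact. Communication delays and inexact evaluations, the latter allowed by Li and Feng (2019), are also not treated here.
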